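\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tod}{\xrightarrow{\mathcal{D}}}

\title{\textbf{A Short Proof of Asymptotic Normality for Minimum Density Power
Divergence Estimators in Non-Linear Regression Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum density power divergence estimator is a robust alternative to least
squares in non-linear regression. Jana and Ghosh deduced its consistency and
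asymptotic normality from a general theorem with seven assumptions. We give a
short direct proof that differentiates the regression function only once. A
single moment bound for the score yields the existence of a root, its
consistency and its limit law together. We also show by an example that their
theorem is false as printed, so some hypothesis has to be added. The one we add
is a weak continuity condition on the gradient, which follows from an assumption
their proof already uses. It is automatic for the Michaelis--Menten model, where
we obtain their theorem exactly as stated.
\end{abstract}

\section{Introduction}

In many experiments the mean response is a known function that is not linear in
its parameters. A standard example is the Michaelis--Menten (MM) law of enzyme
kinetics, which gives the reaction velocity at substrate concentration $x$ as
$\beta_1x/(\beta_2+x)$. Such data are described by the non-linear regression
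(NLR) model
\begin{equation}\label{nlr}
y_i=\mu(x_i,\beta)+\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
with fixed covariates $x_i$, a parameter $\beta\in\R^p$ and independent
$\N(0,\sigma^2)$ errors.

The large-sample theory of least squares in this model goes back to Jennrich
\cite{jennrich} and Wu \cite{wu}; Pollard and Radchenko \cite{pr} treated it by
empirical process methods. To guard against outliers, Jana and Ghosh \cite{jg}
used instead the minimum density power divergence estimator (MDPDE) of Basu et
al.~\cite{bhhj}. Their main result, Theorem~2.1 of \cite{jg}, asserts that under
two conditions, (R1) and (R2), the MDPDE equations have a consistent and
asymptotically normal sequence of roots. Their proof appeals to Theorem~3.1 of
Ghosh and Basu \cite{gb}, whose Assumptions (A1)--(A7) must be checked. That
theorem follows the classical scheme. A third-order expansion and laws of large
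numbers give a consistent root, and a second expansion with the inversion of a
random matrix gives its limit law.

Several other routes to such results are known. Ju\'arez and Schucany \cite{js}
studied the MDPDE for identically distributed data through Theorem~5.23 of van
der Vaart \cite{vdv}, which rests on empirical process bounds. Kuchibhotla
\cite{kuchi} used the contraction principle, which needs uniform control of the
Hessian. Hjort and Pollard \cite{hp} obtained consistency and normality in one
step by comparing the criterion with a quadratic. Their method needs a convex
criterion, and the MDPDE criterion is not convex.

Our aim is a proof as direct as the convex one. We keep the comparison with a
quadratic from \cite{hp}, and replace convexity by an elementary case of
Morrey's inequality. Bounding a random field by such a Sobolev inequality is a
known device in the likelihood theory descending from Ibragimov and Has'minskii
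\cite{ih}; see Yoshida \cite[Remark~2.2]{yoshida}. We apply it once, to the whole
error of the quadratic approximation, after which only the score at a fixed,
non-random point has to be estimated. The proof needs no law of large numbers,
no random Hessian, no uniform integrability and no separate consistency
argument. The only limit theorem it quotes is Lyapunov's.

Our statement differs from the printed one in one respect. Conditions
(R1)--(R2) alone do not imply its conclusion (Proposition~\ref{counter}), so we
add a condition (R3). This condition follows from Assumption (A5) of \cite{gb}
(Proposition~\ref{suff}). We therefore obtain every conclusion of the theorem,
for every $\alpha\ge0$, in every model to which the argument of \cite{jg}
applies.

Section~\ref{est} states the theorem, Section~\ref{cond} discusses (R3), and
Section~\ref{mm} treats the MM model. Section~\ref{conc} concludes.
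Appendix~\ref{back} proves the two classical inequalities that we use, and
Appendix~\ref{proofs} contains the proofs of our results.

\section{Minimum divergence estimation under general NLR models}\label{est}

\subsection{The MDPDE}

Write $\mu_i(\beta)=\mu(x_i,\beta)$, $\theta=(\beta,\sigma^2)$ and
$r_i=(y_i-\mu_i(\beta))/\sigma$. For a tuning parameter $\alpha>0$, the MDPDE
criterion is the average of
\[
V_i(y_i;\theta)=(\sigma\sqrt{2\pi})^{-\alpha}
\Big\{(1+\alpha)^{-1/2}-\frac{1+\alpha}{\alpha}\,e^{-\alpha r_i^2/2}\Big\}.
\]
For $\alpha=0$, $V_i$ is the negative log-density. In both cases the estimating
equations are
\begin{equation}\label{ee}
\sum_{i=1}^n\psi_1(r_i)\nabla\mu_i(\beta)=0,\qquad \sum_{i=1}^n\psi_2(r_i)=0,
\end{equation}
where $\psi=(\psi_1,\psi_2)^T$ is given by
\[
\psi_1(r)=re^{-\alpha r^2/2},\qquad
\psi_2(r)=\tfrac12\big\{(r^2-1)e^{-\alpha r^2/2}+\alpha(1+\alpha)^{-3/2}\big\}.
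\]
These are Equations (6)--(7) of \cite{jg}. As usual, a \emph{sequence of roots}
is a sequence of random vectors that solve \eqref{ee} with probability tending
to one.

\subsection{Asymptotic properties}

Let $\theta_0=(\beta_0,\sigma_0^2)$ be the true parameter, and put
\[
S_n(\beta)=\sum_{i=1}^n\nabla\mu_i(\beta)\nabla\mu_i(\beta)^T,\qquad
S_n=S_n(\beta_0).
\]
The matrix $S_n(\beta)$ is written $\dot\mu(\beta)^T\dot\mu(\beta)$ in \cite{jg}.
Throughout, $|\cdot|$ is the Euclidean norm of a vector or of the entries of a
matrix, and $\|X\|_q=(E|X|^q)^{1/q}$.

\medskip\noindent\textbf{Regularity conditions:}
\begin{enumerate}[label=\textbf{(R\arabic*)},leftmargin=3.2em]
\item Each $\mu_i$ is three times continuously differentiable on an open set
$\omega\ni\beta_0$, and $\sup_i|\nabla\mu_i(\beta)|<\infty$ for each
$\beta\in\omega$.
\item For each $\beta\in\omega$, the least eigenvalue of $S_n(\beta)/n$ is
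bounded away from zero for large $n$, and
$\max_{i\le n}\nabla\mu_i(\beta)^TS_n(\beta)^{-1}\nabla\mu_i(\beta)=O(n^{-1})$.
\item For each $K>0$, as $n\to\infty$,
\[
\sup_{|\beta-\beta_0|\le K/\sqrt n}\ \frac1n\sum_{i=1}^n
|\nabla\mu_i(\beta)-\nabla\mu_i(\beta_0)|^2\to0 .
\]
\end{enumerate}
The first two conditions are those of \cite{jg}. Their (R1) also lists bounds on
products of first derivatives, which follow from the bound above.

\begin{theorem}\label{main}
Let model \eqref{nlr} hold with parameter $\theta_0$, assume (R1)--(R3), and fix
$\alpha\ge0$.
\begin{enumerate}[label=(\roman*)]
\item Equations \eqref{ee} have a sequence of roots
$(\widehat\beta_\alpha,\widehat\sigma_\alpha^2)$ that converges in probability
to $\theta_0$.
\item The estimators $\widehat\beta_\alpha$ and $\widehat\sigma_\alpha^2$ are
asymptotically independent.
\item Jointly,
\[
S_n^{1/2}(\widehat\beta_\alpha-\beta_0)\tod\N_p(0,v_{1\alpha}\sigma_0^2\I_p),
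\qquad
\sqrt n(\widehat\sigma_\alpha^2-\sigma_0^2)\tod\N(0,v_{2\alpha}\sigma_0^4),
\]
where
\[
v_{1\alpha}=\Big(1+\frac{\alpha^2}{1+2\alpha}\Big)^{3/2},\qquad
v_{2\alpha}=\frac{4}{(2+\alpha^2)^2}\Big[2(1+2\alpha^2)
\Big(1+\frac{\alpha^2}{1+2\alpha}\Big)^{5/2}-\alpha^2(1+\alpha)^2\Big].
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pfmain}. Its idea is that $V_i$ depends on
$\theta$ only through the mean and variance of $y_i$. We expand in these two
variables, so $\mu_i$ is never differentiated a second time. This shows that, in
local coordinates, the gradient of the criterion at each fixed point is close in
$L^q$ to the gradient of an explicit quadratic. Morrey's inequality makes the
two functions uniformly close, up to a constant. The criterion then has a local
minimum near the vertex of the quadratic, and that vertex is asymptotically
normal.

\begin{remark}
The proof uses less than is assumed. It needs (R2) only at $\beta_0$, and from
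(R1) it needs only one continuous derivative. It does not need $S_n/n$ to
converge.
\end{remark}

\section{On the additional condition (R3)}\label{cond}

Conditions (R1)--(R2) bound the gradients, but allow them to change arbitrarily
fast as $i$ grows. Their values at the single point $\beta_0$ then need not
determine the limit law.

\begin{prop}\label{counter}
There is an NLR model with $p=1$ and bounded covariates that satisfies
(R1)--(R2), even uniformly in $\beta\in\R$, and has the following property. For
every $\alpha\ge0$, no sequence of roots of \eqref{ee} satisfies part (iii) of
Theorem~\ref{main}.
\end{prop}

The gap in \cite{jg} lies in Lemma~B.1 of that paper, which infers the following
assumption of \cite{gb} from (R1).
\begin{enumerate}[leftmargin=3.2em]
\item[\textbf{(A5)}] On a fixed neighbourhood of $\theta_0$, all third-order
partial derivatives of $V_i(y;\theta)$ in $\theta$ are bounded in absolute value
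by a function $M_i(y)$, and $\sum_{i=1}^nEM_i(y_i)=O(n)$.
\end{enumerate}
These derivatives involve the second and third derivatives of $\mu_i$, which
(R1) does not bound. Conditions that keep the derivatives stable near $\beta_0$
are customary in NLR theory \cite{jennrich,wu}, and (R3) is a mild one.

\begin{prop}\label{suff}
Under (R1), either of the following implies (R3).
\begin{enumerate}[label=(\alph*)]
\item The gradients $\nabla\mu_i$, $i\ge1$, are equicontinuous at $\beta_0$.
This holds if the Hessians of the $\mu_i$ are uniformly bounded near $\beta_0$.
It also holds if the $x_i$ lie in a compact set $\mathcal X$ and
$\nabla_\beta\mu$ is continuous on $\mathcal X\times\omega$.
\item Assumption (A5) holds for some $\alpha\ge0$.
\end{enumerate}
\end{prop}

Neither proposition is used in the proof of Theorem~\ref{main}.

\section{Application to the Michaelis--Menten model}\label{mm}

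For the model that motivates \cite{jg}, nothing has to be added.

\begin{prop}\label{mmprop}
If $\mu(x,\beta)=\beta_1x/(\beta_2+x)$, then (R1)--(R2) imply (R3). Hence all of
Theorem~\ref{main} holds for this model under (R1)--(R2) alone.
\end{prop}

\section{Concluding remarks}\label{conc}

We have reduced the asymptotic theory of the MDPDE under NLR models to one
pointwise moment estimate and two elementary inequalities. Like the theorem of
\cite{jg}, our result concerns a suitable sequence of roots and makes no claim
about the global minimizer. Proposition~\ref{counter} shows that (R3) cannot
simply be deleted from the theorem. We do not claim that (R3) is necessary in
each individual model, and we have not decided whether part (i), taken alone,
holds without it.

\appendix

\section{Some background inequalities}\label{back}

Part (a) below is a form of the Marcinkiewicz--Zygmund inequality \cite{mz}, and
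part (b) is a case of Morrey's inequality \cite[Section~5.6.2]{evans}. We
include their standard proofs.

\begin{lemma}\label{ineq}
Let $d\ge1$ be an integer and $q=2d$.
\begin{enumerate}[label=(\alph*)]
\item Independent centred random vectors $X_1,\ldots,X_n$ in $\R^d$ with finite
$q$-th moments satisfy $\|\sum_iX_i\|_q^2\le C_d\sum_i\|X_i\|_q^2$.
\item If $f$ is continuously differentiable near a closed ball $B\subset\R^d$ of
radius $K$, then
\[
\osc_Bf:=\max_Bf-\min_Bf\le 8KA,\qquad\text{where }\
A^q=\frac1{\operatorname{vol}B}\int_B|\nabla f|^q .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It suffices to treat each coordinate. Expand $E(\sum_iX_i)^q$ and group the
terms by the partition of $\{1,\ldots,q\}$ that records which indices coincide.
A partition with a singleton block contributes zero. One with block sizes
$\ell_j\ge2$ contributes at most
$\prod_j\sum_i\|X_i\|_q^{\ell_j}\le(\sum_i\|X_i\|_q^2)^{q/2}$.

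(b) Fix $t\in B$ and let $Y$ be uniform on $B$. For $0<\lambda\le1$, the point
$t+\lambda(Y-t)$ is uniform on a subset of $B$ of relative volume $\lambda^d$.
By H\"older's inequality,
$E|\nabla f(t+\lambda(Y-t))|\le\lambda^{-d/q}A=\lambda^{-1/2}A$. Integration
along the segment from $t$ to $Y$ gives
$|f(t)-Ef(Y)|\le2KA\int_0^1\lambda^{-1/2}\,d\lambda=4KA$.
\end{proof}

\section{Proofs of the results}\label{proofs}

\subsection{Proof of Theorem \ref{main}}\label{pfmain}

We set up the notation, prove one lemma, and then deduce the theorem. Put
$d=p+1$ and $q=2d$. The variables $z_i=(y_i-\mu_i(\beta_0))/\sigma_0$ are
independent copies of $Z\sim\N(0,1)$.

\medskip\noindent\textbf{One observation.}
For $w=(m,s)^T$ with $s>-1$, let $r=(z-m)/\sqrt{1+s}$ and
\[
\rho(z,w)=
\begin{cases}
(1+s)^{-\alpha/2}\big\{(1+\alpha)^{-3/2}-\alpha^{-1}e^{-\alpha r^2/2}\big\},
&\alpha>0,\\[2pt]
\frac12\big\{\log(1+s)+r^2\big\},&\alpha=0.
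\end{cases}
\]
This is the loss $V_i$ in standardized variables, up to a positive factor and an
additive constant. In both cases
\begin{equation}\label{g}
g(z,w):=-\nabla_w\rho(z,w)
=\Big((1+s)^{-(\alpha+1)/2}\psi_1(r),\ (1+s)^{-(\alpha+2)/2}\psi_2(r)\Big)^T .
\end{equation}
For $|w|\le\frac12$, the function $g$ and its first two derivatives in $w$ are
bounded by a polynomial in $|z|$. So $G(w)=Eg(Z,w)$ may be differentiated twice
under the expectation.

The constants below all come from
$E[Z^{2k}e^{-\alpha Z^2/2}]=(2k-1)!!\,(1+\alpha)^{-k-1/2}$ and the fact that
$\psi_1$ is odd and $\psi_2$ is even. First, $G(0)=E\psi(Z)=0$. Hence the
Jacobian $J$ of $-G$ at $0$ has columns $E\psi'(Z)$ and $\frac12E[Z\psi'(Z)]$.
Integration by parts turns these into $E[Z\psi(Z)]$ and
$\frac12E[(Z^2-1)\psi(Z)]$, so that
\[
J=\diag(j_1,j_2),\qquad j_1=(1+\alpha)^{-3/2},\qquad
j_2=\frac{2+\alpha^2}{4(1+\alpha)^{5/2}} .
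\]
The covariance matrix of $\psi(Z)$ is $\diag(k_1,k_2)$, with
\[
k_1=(1+2\alpha)^{-3/2},\qquad
k_2=\frac{1+2\alpha^2}{2(1+2\alpha)^{5/2}}-\frac{\alpha^2}{4(1+\alpha)^3}.
\]
Thus $k_1/j_1^2=v_{1\alpha}$ and $k_2/j_2^2=v_{2\alpha}$. Finally, Taylor's
theorem gives
\begin{equation}\label{taylor}
\|g(Z,w)-\psi(Z)\|_q\le C|w|,\qquad |G(w)+Jw|\le C|w|^2
\qquad(|w|\le\tfrac12).
\end{equation}

\medskip\noindent\textbf{Local coordinates.}
For $t=(u,\tau)\in\R^p\times\R$, set
\begin{equation}\label{local}
\beta=\beta_0+\sigma_0S_n^{-1/2}u,\qquad
\sigma^2=\sigma_0^2\Big(1+\frac\tau{\sqrt n}\Big),\qquad
w_i(t)=\Big(\frac{\mu_i(\beta)-\mu_i(\beta_0)}{\sigma_0},\
\frac\tau{\sqrt n}\Big)^T .
\end{equation}
The criterion becomes $L_n(t)=\sum_i\rho(z_i,w_i(t))$, defined where
$\beta\in\omega$ and $\sigma^2>0$. By (R2) we have $|S_n^{-1/2}|=O(n^{-1/2})$,
so this domain contains any given ball once $n$ is large. The Jacobian of $w_i$
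is the $2\times d$ matrix
\[
D_i(t)=\begin{pmatrix}\nabla\mu_i(\beta)^TS_n^{-1/2}&0\\0&n^{-1/2}\end{pmatrix},
\qquad\text{and}\qquad
-\nabla L_n(t)=\sum_iD_i(t)^Tg(z_i,w_i(t)).
\]
At $(z_i,w_i(t))$ the variable $r$ equals $r_i$. So, by \eqref{g}, the critical
points of $L_n$ correspond to roots of \eqref{ee}. Write $D_i=D_i(0)$. Then
$\max_i|D_i|\to0$ by (R2), and the definition of $S_n$ gives
\begin{equation}\label{design}
\sum_iD_i^T\diag(c_1,c_2)D_i=\diag(c_1\I_p,c_2)\ \text{ for all }c_1,c_2,
\qquad \sum_i|D_i|^2=d .
\end{equation}
Define
\[
\Lambda=\diag(j_1\I_p,j_2),\qquad T_n=\Lambda^{-1}\sum_iD_i^T\psi(z_i),\qquad
R_n(t)=L_n(t)-\tfrac12(t-T_n)^T\Lambda(t-T_n).
\]

\begin{lemma}\label{key}
For every ball $B=\{|t|\le K\}$, we have $\|\osc_BR_n\|_q\to0$.
\end{lemma}

\begin{proof}
Constants $C$ may depend on $K$, but not on $n$, $i$ or $t\in B$. By (R2) and
(R3),
\[
\delta_n:=\max_i|D_i|+\sup_{t\in B}\Big(\sum_i|D_i(t)-D_i|^2\Big)^{1/2}\to0 .
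\]
Fix $t\in B$ and write $w_i=w_i(t)$. Since
$w_i-D_it=\int_0^1\{D_i(\lambda t)-D_i\}t\,d\lambda$, the Cauchy--Schwarz
inequality and \eqref{design} give
\begin{equation}\label{w}
\sum_i|w_i-D_it|^2\le K^2\delta_n^2,\qquad \max_i|w_i|\le2K\delta_n,\qquad
\sum_i|w_i|^2\le C .
\end{equation}
In particular, \eqref{taylor} applies to every $w_i$ for large $n$. Now
\[
-\nabla R_n(t)=\sum_iX_i+\Lambda t,\qquad
X_i=\{D_i(t)-D_i\}^Tg(z_i,w_i)+D_i^T\{g(z_i,w_i)-\psi(z_i)\},
\]
and the $X_i$ are independent. By Lemma~\ref{ineq}(a), \eqref{taylor} and
\eqref{w}, the random part satisfies
\[
\Big\|\sum_i(X_i-EX_i)\Big\|_q^2
\le C\sum_i\big(|D_i(t)-D_i|^2+|D_i|^2|w_i|^2\big)\le C\delta_n^2 .
\]
Since $\Lambda=\sum_iD_i^TJD_i$, the mean is
\[
\sum_iEX_i+\Lambda t=\sum_i\{D_i(t)-D_i\}^TG(w_i)
+\sum_iD_i^T\{G(w_i)+Jw_i\}-\sum_iD_i^TJ(w_i-D_it).
\]
By \eqref{taylor}, its norm is at most
\[
C\sum_i\big(|D_i(t)-D_i||w_i|+|D_i||w_i|^2+|D_i||w_i-D_it|\big)\le C\delta_n,
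\]
where the last step uses Cauchy--Schwarz, \eqref{design} and \eqref{w}. Thus
$\|\nabla R_n(t)\|_q\le C\delta_n$ for each $t\in B$. Lemma~\ref{ineq}(b) and
Fubini's theorem now give
\[
E(\osc_BR_n)^q\le\frac{(8K)^q}{\operatorname{vol}B}
\int_BE|\nabla R_n(t)|^q\,dt\le C\delta_n^q.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of the theorem.}
The vector $T_n$ is a sum of independent centred terms. By \eqref{design}, its
covariance matrix is exactly $\Sigma=\diag(v_{1\alpha}\I_p,v_{2\alpha})$. Also
$\sum_i|D_i|^3\le d\max_i|D_i|\to0$, so Lyapunov's central limit theorem gives
$T_n\tod\N_d(0,\Sigma)$.

Let $\widehat t_n$ minimize $L_n$ over the closed unit ball centred at $T_n$. We
take the lexicographically first minimizer, which is measurable, and put
$\widehat t_n=0$ if the ball is not inside the domain of $L_n$. Fix $K>1$ and
$B=\{|t|\le K\}$. For large $n$, on the event $|T_n|\le K-1$, the inequality
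$L_n(\widehat t_n)\le L_n(T_n)$ gives
\[
\tfrac12\min(j_1,j_2)\,|\widehat t_n-T_n|^2\le R_n(T_n)-R_n(\widehat t_n)
\le\osc_BR_n .
\]
Since $T_n$ is tight and $K$ is arbitrary, Lemma~\ref{key} shows that
$\widehat t_n-T_n\to0$ in probability. So, with probability tending to one,
$\widehat t_n$ is an interior minimizer and $\nabla L_n(\widehat t_n)=0$. The
corresponding points $(\widehat\beta_\alpha,\widehat\sigma_\alpha^2)$ in
\eqref{local} therefore form a sequence of roots, and
\[
\Big(\frac{S_n^{1/2}(\widehat\beta_\alpha-\beta_0)}{\sigma_0},\
\frac{\sqrt n(\widehat\sigma_\alpha^2-\sigma_0^2)}{\sigma_0^2}\Big)
=\widehat t_n\tod\N_d(0,\Sigma).
\]
This is (iii). It gives (ii) because $\Sigma$ is diagonal, and (i) because
$S_n^{-1/2}\to0$.\qed

\subsection{Proof of Proposition \ref{counter}}

Choose a smooth function $\phi$ that vanishes outside $(-1,1)$ and has
$\phi(0)=0$, $\phi'(0)=\frac12$ and $|\phi'|\le\frac12$. Let
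\[
\mu(x,\beta)=\beta+x\phi(\beta/x),\qquad x_i=2^{-i},\qquad
\beta_0=0,\qquad\sigma_0=1 .
\]
Then $\frac12\le\mu_i'\le\frac32$ everywhere, so (R1)--(R2) hold uniformly on
$\R$. Also $y_i=z_i$ and $S_n=9n/4$.

Suppose a sequence of roots satisfies (iii). Then
$\sqrt n\,\widehat\beta_\alpha\tod\N(0,\frac49v_{1\alpha})$, and
$\widehat w=(\widehat\beta_\alpha,\widehat\sigma_\alpha^2-1)^T$ is
$O_P(n^{-1/2})$. The normal law has no atom at zero, so
$|\widehat\beta_\alpha|\ge1/n$ with probability tending to one. On this event,
$\mu_i(\widehat\beta_\alpha)=\widehat\beta_\alpha$ and
$\mu_i'(\widehat\beta_\alpha)=1$ for all $i\ge\log_2n$. As $|\psi_1(r)|\le|r|$
and $\phi$ is bounded, the other indices contribute $O_P(\log n)$. The first
equation in \eqref{ee} therefore gives
$\sum_{i=1}^ng_1(z_i,\widehat w)=O_P(\log n)$, where $g_1$ is the first
component of \eqref{g}.

On the other hand, the second derivatives of $g_1$ in $w$ are polynomially
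bounded, and $E\nabla_wg_1(Z,0)=(-j_1,0)^T$. Taylor's theorem and the law of
large numbers yield
\[
n^{-1/2}\sum_{i=1}^ng_1(z_i,\widehat w)
=n^{-1/2}\sum_{i=1}^n\psi_1(z_i)-j_1\sqrt n\,\widehat\beta_\alpha+o_P(1).
\]
The left side is $o_P(1)$, so
$\sqrt n\,\widehat\beta_\alpha\tod\N(0,k_1/j_1^2)=\N(0,v_{1\alpha})$. This
contradicts the limiting variance $\frac49v_{1\alpha}$.\qed

\subsection{Proof of Proposition \ref{suff}}

Under (a), the summands in (R3) tend to zero uniformly in $i$. The two special
cases follow from the mean value theorem and from uniform continuity on compact
sets, respectively.

For (b), put $b_i=EM_i(y_i)$ and
$a(\beta)=(\mu_i(\beta)-\mu_i(\beta_0))/\sigma_0$. Let primes denote derivatives
along a unit vector of $\R^p$, and subscripts on $\rho$ denote partial
derivatives. Two of the third derivatives of $\rho(z_i,(a(\beta),s))$ at $s=0$
are
\[
(\rho_{mmm}a'^3+\rho_ma''')+3\rho_{mm}a'a''
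\qquad\text{and}\qquad
\rho_{mms}a'^2+\rho_{ms}a'' .
\]
By (A5), each has expected absolute value at most $Cb_i$ for $\beta$ near
$\beta_0$. Regard them as functions of $\xi=z_i-a$. In each, the last term has
the opposite parity to the rest, and neither $\rho_{mm}$ nor $\rho_{ms}$
vanishes identically. If $|a|\le1$, the density of $\xi$ is at least the even
function $(2\pi)^{-1/2}e^{-(|\xi|+1)^2/2}$. Passing to the even or odd part does
not increase an $L^1$ norm with an even weight. Hence $|a'a''|+|a''|\le Cb_i$ in
every direction. By compactness, the product of a linear and a quadratic form
has supremum norm on the unit sphere at least a positive constant times the
product of their norms. Therefore
\[
(1+|\nabla a|)\,|\nabla^2a|\le Cb_i\qquad
\text{near $\beta_0$, wherever }|a|\le1 .
\]

Now let $i\le n$, and move from $\beta_0$ along a segment of length at most
$K/\sqrt n$. Put $\Delta=|\nabla a-\nabla a(\beta_0)|$, so that
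$\Delta\le C(1+|\nabla a|)$ by (R1). As long as $|a|\le1$, the derivative of
$\Delta^2$ along the segment is at most $2\Delta|\nabla^2a|\le Cb_i$. On this
initial part of the segment, $\Delta^2\le Cb_in^{-1/2}$. Since $b_i\le Cn$, it
follows that $|\nabla a|\le Cn^{1/4}$ and $|a|\le Cn^{-1/4}$ there. For large
$n$, then, $|a|$ never reaches $1$, and the bound on $\Delta^2$ holds on the
whole segment. Averaging over $i$ shows that the supremum in (R3) is
$O(n^{-1/2})$.\qed

\subsection{Proof of Proposition \ref{mmprop}}

Write $\beta_0=(\beta_{01},\beta_{02})$. Since
$\partial\mu_i/\partial\beta_2=-\beta_1x_i/(\beta_2+x_i)^2$, Condition (R2)
forces $\beta_{01}\ne0$, and (R1) then bounds $|x_i|/(\beta_{02}+x_i)^2$. The
function $|x|/(\beta_{02}+x)^2$ tends to infinity as $x\to-\beta_{02}$, so
$\inf_i|\beta_{02}+x_i|>0$. The second derivatives of $\mu_i$ are $0$,
$-x_i/(\beta_2+x_i)^2$ and $2\beta_1x_i/(\beta_2+x_i)^3$. They are therefore
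bounded near $\beta_0$, uniformly in $i$, and Proposition~\ref{suff}(a)
applies.\qed

\end{document}
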